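# Shallow Univariate ReLU Networks Learn Cubic Splines Beyond the Kernel Regime: Nearly Sharp Initialization Scale & Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow univariate ReLU network trained by gradient flow learns a cubic spline when its width $H$ and initialization scale $\alpha$ tend to infinity with the data fixed. We determine, up to subpolynomial factors, how large $H$ and $\alpha$ must be. Consider $N$ quasi-uniform inputs with arbitrary labels, and let $S$ be their natural cubic spline. If $H\ge N^{1+o(1)}$ and $H\alpha^2\ge N^{o(1)}\|S'''\|_\infty$, then gradient flow on both layers, with a free affine term, reaches zero loss and recovers $S$ in value, slope and individual delta-slopes. In neither condition can the subpolynomial factor be replaced by a constant. For smooth targets with natural boundary conditions, the required scale $H\alpha^2$ is thus almost independent of $N$. At that scale the tangent kernel grows during training by a factor $N^{2-o(1)}$ in some directions, so the spline law holds far outside the regime of a constant kernel.

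## 1 Introduction

An overparametrized network can fit its training data in many ways. Which fit does gradient flow select? For shallow univariate ReLU networks, Sahs et al. [1, Theorem 6 and Corollary 4] give an answer in a double limit. Sending $\alpha\to\infty$ freezes the breakpoints. If the resulting linear model interpolates, it does so with delta-slopes of least norm, and sending $H\to\infty$ produces a cubic spline. Related and more precise descriptions appear in [2–5].

These results fix the data first. As $N$ grows, however, the smallest eigenvalue of the normalized kernel falls like $N^{-4}$, and ever smaller displacements carry a breakpoint across a datapoint. It is therefore unclear whether the spline law says anything about a network of moderate size trained on many samples. We show that it does.

**Main Contributions**

- *A spline theorem at finite scale and width.* We remove both limits and the interpolation hypothesis of [1]. Breakpoints move freely, and the error bound is explicit in $N$, $H$, $\alpha$ and the labels (Theorem 1).
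- *The spline law outlasts the kernel regime.* The theorem applies when the tangent kernel changes by a nearly quadratic power of $N$ (Corollary 2).
- *Near sharpness.* If $H\alpha^2$ is only a constant multiple of $\|S'''\|_\infty$, or $H$ only a constant multiple of $N$, the error need not vanish (Theorem 2).

## 2 Theoretical Results

### 2.1 Data, Network and Initialization

Let $N\ge3$, $0=x_1<\dots<x_N=1$ and $h=1/(N-1)$. We call the $x_n$ *nodes* and the intervals $[x_n,x_{n+1}]$ *cells*. The cell lengths satisfy $h/\kappa\le h_n\le\kappa h$ for a fixed $\kappa$. The labels $y_n$ are arbitrary, except that we exclude the trivial case of collinear data. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$, and function norms are taken over $[0,1]$.

The network and loss are
$$f(x)=p(x)+\sum_{i=1}^H v_i(w_ix+b_i)_+,\qquad \ell=\tfrac12\sum_n(y_n-f(x_n))^2. \tag{1}$$
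Here $p$ is affine and is kept at its least-squares value. Some provision for affine functions is needed to obtain natural boundary conditions [4, 5]. Section 2.4 replaces $p$ by ordinary ReLU units.

All of $\theta=(w_i,b_i,v_i)_i$ is trained. A *gradient flow* is a locally absolutely continuous solution of $\dot\theta=-\nabla\ell$, where the ReLU derivative at zero may take any value in $[0,1]$, chosen measurably for each unit, datapoint and time. This includes all Clarke subgradient flows. Unit $i$ has breakpoint $\beta_i=-b_i/w_i$ and delta-slope $\mu_i=v_i|w_i|$.

As in [1, Lemma 2], we start from $v_i(0)=0$ and $w_i(0)\ne0$. Orientations are arbitrary. Fix a scale $A>0$ and a $\kappa$-Lipschitz density $\zeta:[0,1]\to[1/\kappa,\kappa]$. Define the mass of a unit and the discrepancy of the initialization by
$$m_i=\frac{w_i(0)^2}{A},\qquad \Delta=\frac1h\sup_I\Big|\sum_{\beta_i(0)\in I}m_i-\int_I\zeta\Big|,$$
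where $I$ ranges over intervals in $[0,1]$ of length at most $h$.

The *grid initialization* is $|w_i(0)|=\alpha$, $\beta_i(0)=i/H$. It has $A=H\alpha^2$, $\zeta=1$ and $\Delta\le N/H$.

Let $S$ minimize $\int_0^1(S'')^2/\zeta$ subject to $S(x_n)=y_n$. For $\zeta=1$ this is the natural cubic spline. The function $S''/\zeta$ is continuous, piecewise linear and zero at both endpoints. We extend it by zero and write $M$ for its Lipschitz constant, so that $M=\|S'''\|_\infty$ when $\zeta=1$.

### 2.2 Implicit Regularization at Finite Scale and Width

**Theorem 1.** *There is $C=C(\kappa)$ with the following property. Put*
$$\varepsilon=\frac MA+\Delta,\qquad \Gamma_N=\exp\big(C\sqrt{\log N\log\log N}\big)=N^{o(1)}.$$
*If $\Gamma_N\varepsilon\le1$, then every gradient flow converges to parameters of zero loss, and the limit satisfies*
$$\frac{\|f-S\|_\infty}{h^2}+\frac{\|f'-S'\|_\infty}{h}+\max_i\Big|\frac{\mu_i}{m_i}-\frac{S''}{\zeta}(\beta_i(0))\Big|\le\Gamma_N\,\varepsilon\,\|S''\|_\infty. \tag{2}$$

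The powers of $h$ make (2) a statement about which interpolant is selected. For comparison, the piecewise linear interpolant differs from $S$ by order $h^2\|S''\|_\infty$.

**Corollary 1.** *The constant $M$ obeys the following bounds.*

| Labels | Bound on $M$ |
|---|---|
| $y_n=f_*(x_n)$, with $f_*''$ Lipschitz and $f_*''(0)=f_*''(1)=0$ | $O(\Vert f_*'''\Vert_\infty)$ |
| $y_n=f_*(x_n)$, with $f_*\in C^2$ | $O(N\Vert f_*''\Vert_\infty)$ |
| arbitrary | $O(N^3\Vert y\Vert_\infty)$ |

*If the $w_i(0),b_i(0)$ are independent $\mathcal N(0,\alpha^2)$ and $H\ge N\log H$, take $A=H\alpha^2$ and $\zeta(x)=2/(\pi(1+x^2)^2)$. Then $\Delta\lesssim\sqrt{N\log H/H}$ with probability at least $1-1/H$.*

**Implications.** With either initialization and width $N^{1+o(1)}$, the relative error tends to zero once $H\alpha^2$ is $N^{o(1)}$, $N^{1+o(1)}$ or $N^{3+o(1)}$ in the three cases, for a fixed target or bounded labels. In particular, a standard Gaussian hidden layer of almost linear width learns the weighted spline of any $C^2$ target.

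### 2.3 The Tangent Kernel & Sharpness of the Thresholds

Let $\mathcal K_t$ be the Gram matrix of the gradients in $\theta$ of the outputs $f(x_n)$, with $p$ held fixed.

**Corollary 2.** *Suppose $\Gamma_N\varepsilon$ is below a small constant. Then some nonzero $r\in\mathbb R^N$, orthogonal to the affine functions of the inputs, satisfies*
$$r^\top\mathcal K_\infty r\gtrsim\big(N\|S''\|_\infty/A\big)^2\,r^\top\mathcal K_0r.$$

For a fixed nonaffine target in the first row of the table and $A=N^{o(1)}$, this factor is $N^{2-o(1)}$. The parameters move little, but in these directions moving the breakpoints has become far more effective than changing the output weights.

**Theorem 2.** *Take equally spaced inputs and the grid initialization.*

*(a) Let $N$ be odd, with label $1$ at $x=1/2$ and $0$ elsewhere, so that $M\asymp h^{-3}$. Fix a sufficiently small $\delta>0$ and let $A=h^{-3}/\delta$. For all large $N$ and all $H\ge N/\delta^3$, every gradient flow converges to an interpolant with*
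$$h^{-1}\|f'-S'\|_\infty\gtrsim\delta^2\|S''\|_\infty.$$

*(b) For $y_n=\sin\pi x_n$, every network (1) satisfies $h^{-1}\|f'-S'\|_\infty\gtrsim(N/H)\|S''\|_\infty$.*

So in the worst case both $A/M\to\infty$ and $H/N\to\infty$ are necessary. The cause in (a) is the drift of breakpoints toward datapoints described in [1, 2, 10].

### 2.4 Networks Without the Affine Term

**Corollary 3.** *Fix data and an initialization as in Theorem 1, and fix $c>0$. Delete $p$, and add ReLU units with zero output weights whose initial preactivations are at least $c$ on $[0,1]$. Let $\Xi$ be the second singular value of the matrix with rows $(w_j(0),b_j(0))$ of the added units. For large enough $\Xi$, every gradient flow of this network converges to zero loss, and (2) holds up to a constant factor, with the maximum over the original units.*

Two added units suffice. The corollary also covers the architecture of [1] with equally spaced breakpoints of alternating orientation on a long enough interval. There, the distant units either never activate or serve as added units.

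**Comparison with [2–9].** Williams et al. [2] and Heiss et al. [3] derive spline limits with a frozen first layer. The closest quantitative result is that of Jin and Montúfar [4]. They identify the weight $\zeta$ and prove an $O_p(H^{-1/2})$ error for a fixed dataset. Liang and Montúfar [5] find the boundary terms that arise without an affine part, again for fixed data. Both papers allow nonzero initial output weights, and [4] also treats discrete steps and multivariate inputs, which we do not.

For ordinary gradient training these analyses use a nearly constant kernel, as does the lazy training theory of [6, 7]. By Corollary 2, no argument that keeps the kernel within a constant factor of its initial value can cover the range of Theorem 1. For population losses, Gentile and Welper [9] and Chizat et al. [8] exploit smoothness of the target, the latter for nonlinear mean-field dynamics. Those works do not address the selection of an interpolant of finite data.

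**Conclusions.** The cubic spline law is governed by the ratio $\|S'''\|_\infty/(H\alpha^2)$, with almost no further dependence on the sample size. We leave open whether $\Gamma_N$ can be made constant in (2), whether quasi-uniformity can be dropped, and how large $\Xi$ must be.

## 3 Proofs of Theoretical Results

We divide training into time windows whose lengths grow geometrically. A regular arrangement of the units at the start of a window forces the residual to decay during it. That decay keeps the arrangement regular, at the cost of a factor $O(\log N)$ per window.

Two tools are classical in spirit: maximum-norm resolvent bounds obtained from localized energy estimates [11], and the Sobolevskii–Tanabe device of freezing an operator at the final time [12]. We prove the versions that we need.

### 3.1 Gradient Flow in Spline Parameters

Let $X$ be the space of continuous functions that are affine on each cell and vanish outside $(0,1)$. Let $\phi_n$, $1<n<N$, be its hat basis, and let $\Pi$ denote nodal interpolation. For $Q\in X$, write $Q'_n$ for the slope on cell $n$, with $Q'_0=Q'_N=0$, and set
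$$DQ_n=\frac{Q'_n-Q'_{n-1}}h\quad(1\le n\le N),\qquad B(P,Q)=h\sum_nDP_n\,DQ_n.$$
Integration by parts gives $h\sum_nF(x_n)DQ_n=\int QF''$ whenever $F''$ is a measure. The interpolation constraints thus prescribe $\int S''Q$ for $Q\in X$, which is why $S''/\zeta\in X$. We use the elementary inequalities
$$h\|Q'\|_2+h^2B(Q,Q)^{1/2}+h^{1/2}\|Q\|_\infty\lesssim\|Q\|_2,\qquad \|Q\|_\infty+\|Q'\|_\infty\lesssim B(Q,Q)^{1/2}.$$

The residual is orthogonal to affine functions. Since $(-z)_+=z_+-z$, reversing the sign of $(w_i,b_i)$ maps flows to flows and preserves $f$. We may therefore assume $w_i(0)>0$.

Divide the parameters of unit $i$ by $w_i(0)$ and multiply time by $A/h$, keeping the same letters. Now $w_i(0)=1$, and $f''/A$ has mass $m_iv_iw_i$ at $\beta_i$. Put
$$\Phi=\frac{S''}{A\zeta},\qquad r_n=\frac{y_n-f(x_n)}A,\qquad R(x)=h\sum_nr_n(x_n-x)_+.$$
Then $R\in X$ and $DR=r$, and the flow reads
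$$\dot v_i=w_iR,\qquad \dot w_i=v_i(R-\beta_iR'),\qquad \dot\beta_i=\frac{v_i}{w_i}\big((1+\beta_i^2)R'-\beta_iR\big). \tag{3}$$
Functions are evaluated at $\beta_i$. At a node, $R'$ is a convex combination of the one-sided slopes.

Units starting outside $(0,1)$ never move; at the endpoints this follows from Grönwall's inequality. We discard those outside $[0,1]$ and add stationary massless units at $0$ and $1$.

For $Q\in X$,
$$B(R,Q)=\int\zeta\Phi Q-\sum_im_iv_iw_iQ(\beta_i). \tag{4}$$
Differentiating gives $B(\dot R,Q)=-a_t(R,Q)$, where
$$a_t(P,Q)=\sum_im_i\Big[w_i^2PQ+v_i^2P'Q'+v_i^2(P-\beta_iP')(Q-\beta_iQ')\Big](\beta_i). \tag{5}$$
At a node we use the same convex combination as in (3). This is legitimate because $\dot\beta_i=0$ at almost every time when $\beta_i$ is a node. Up to a fixed factor, $a_t(Q,Q)$ equals $(DQ)^\top\mathcal K_t\,DQ$.

Let $\rho_t$ and $\nu_t$ be the measures with masses $m_i$ and $m_iw_i(t)^2$, respectively, at $\beta_i(t)$.

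### 3.2 A Weighted Resolvent Estimate

Given a function $u\ge0$ and a *level* $g\ge h$, put $\sigma=(u^2+g^2)^{1/2}$. Subscripts $n$ on weights denote values at $x_n$. For a weight $\omega>0$ define
$$J_nP=\big(P(x_n),\ \sigma_nP'_n,\ g^2DP_n\big),\qquad \|P\|_{g,\omega}=\max_n|J_nP|/\omega_n.$$
For a functional $F$ on $X$, let $\|F\|^*_{g,\omega}$ be the least constant such that $|F(Q)|\le\|F\|^*_{g,\omega}\,h\sum_n\omega_n|J_nQ|$ for all $Q$. We extend all forms bilinearly to complex functions.

**Lemma 1.** *There are constants $c_0>0$ and $C_0\ge16$ with the following property. Let $u:[0,1]\to[0,2]$ be $c_0$-Lipschitz. Let $\nu$ be a measure with $|\nu(I)-\int_I\zeta|\le c_0h$ for each interval $I$ within a cell. Set*
$$\bar a(P,Q)=\int PQ\,d\nu+\int\zeta u^2P'Q'.$$
*Then $\bar a\le(C_0/2)B$. Suppose that $|\lambda|\le C_0$, and that $\lambda=0$, or $|\arg\lambda|\le3\pi/4$, or $|\lambda|=C_0$. Put $g=|\lambda|^{1/4}+h$, and let $\omega$ be Lipschitz with $|\omega'|\le c_0\omega/\sigma$. Then the solution $P$ of $\bar a(P,\cdot)+\lambda B(P,\cdot)=F$ satisfies*
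$$\|P\|_{g,\omega}\lesssim\|F\|^*_{g,\omega}.$$

*Proof.* For small $c_0$ we have $\int|Q|^2d\nu\asymp\|Q\|_2^2$. Also $\bar a\lesssim B$, which fixes $C_0$. Write $\mathcal A=\bar a+\lambda B$. The conditions on $\lambda$ give
$$|\mathcal A(Q,\bar Q)|\gtrsim\bar a(Q,\bar Q)+|\lambda|B(Q,\bar Q)\gtrsim h\sum_n|J_nQ|^2. \tag{6}$$
The second inequality uses $h^4B(Q,\bar Q)\lesssim\|Q\|_2^2$ and $\|Q'\|_2^2\lesssim\|Q\|_2B(Q,\bar Q)^{1/2}$.

Normalize $\|F\|^*_{g,\omega}=1$ and put $Z=\|P\|_{g,\omega}$. By Hahn–Banach, $F(Q)=h\sum_ne_n\cdot J_nQ$, with $e_n=(e_n^0,e_n^1,e_n^2)$ and $|e_n|\le\omega_n$.

Let $L$ be large; implied constants below do not depend on it. Fix a node $x_*$, with weights $\sigma_*,\omega_*$. If $c_0L^2$ is small, then $\sigma\asymp\sigma_*$ and $\omega\asymp\omega_*$ within distance $3L^2\sigma_*$ of $x_*$.

*Step 1: energy at scale $\sigma_*$.* Let $\chi$ be a smooth cutoff at scale $L^2\sigma_*$, equal to $1$ within that distance of $x_*$ and to $0$ beyond twice that distance. The discrete product rule gives
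$$J_n\Pi(\chi Q)=\chi(x_n)J_nQ+O\Big(L^{-2}\max_{|k-n|\le1}|J_kQ|\Big).$$
The form $\mathcal A(P,Q)$ is $h$ times a sum of bounded bilinear expressions in $J_nP$ and $J_kQ$, over $|n-k|\le1$. Hence
$$\big|\mathcal A(\Pi(\chi P),Q)-\mathcal A(P,\Pi(\chi Q))\big|\lesssim L^{-2}Z\omega_*(L^2\sigma_*)^{1/2}\Big(h\sum|J_nQ|^2\Big)^{1/2}.$$
The term $\mathcal A(P,\Pi(\chi Q))=F(\Pi(\chi Q))$ obeys the same bound without the factor $L^{-2}Z$. Take $Q=\Pi(\chi\bar P)$ and apply (6):
$$h\sum_{|x_n-x_*|\le L^2\sigma_*/2}|J_nP|^2\lesssim\sigma_*\omega_*^2Y^2,\qquad Y=L+Z/L. \tag{7}$$
The Sobolev inequality on an interval of length $\asymp\sigma_*$ now bounds $P(x_*)$. As $x_*$ was arbitrary, $|P|\lesssim\omega Y$ everywhere.

*Step 2: integrating the equation once.* Let $c_n$ be the mean of $\zeta u^2$ on cell $n$, and put
$$z_n=\lambda DP_n-g^2e_n^2,\qquad T_n=c_nP'_n-\frac{z_{n+1}-z_n}{h_n}-\frac h{h_n}\sigma_ne_n^1.$$
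Testing the equation with $\phi_n$ gives $T_{n-1}-T_n=he_n^0-\int P\phi_n\,d\nu=O(h\omega_nY)$.

Choose an interval $I\ni x_*$ made of cells, with $|I|\asymp\sigma_*$. The oscillation of $T$ on $I$ is $O(\sigma_*\omega_*Y)$. Let $\psi_n$ be the distance from the midpoint of cell $n$ to $\mathbb R\setminus I$, divided by $|I|$. Then $\sum h_n\psi_n\asymp\sigma_*$. Summation by parts and (7) give $|\sum h_n\psi_nT_n|\lesssim\sigma_*^2\omega_*Y$. Thus $|T_n|\lesssim\sigma_n\omega_nY$ on every cell, that is,
$$c_nP'_n-(z_{n+1}-z_n)/h_n=O(\sigma_n\omega_nY). \tag{8}$$

*Step 3: energy at a smaller scale.* Put $d=g^2/\sigma_*+h\le2\sigma_*$ and $Y_1=L^{1/2}Y+L^{-1/2}Z$. We claim that
$$h\sum_{|x_n-x_*|\le Ld/2}\big(\sigma_*^2|P'_n|^2+g^4|DP_n|^2\big)\lesssim d\,\omega_*^2Y_1^2. \tag{9}$$
If $u(x_*)\le g$, then $d\asymp\sigma_*$ and (7) suffices.

Otherwise $c_n\asymp\sigma_*^2$ near $x_*$, and $|\lambda|<C_0$, so $\lambda$ is zero or lies in the sector. Take a cutoff $\chi$ at scale $Ld$. Put $q_n=\chi(x_n)P'_n$, with $q_0=0$, and $\nabla q_n=(q_n-q_{n-1})/h$. Multiply (8) by $h_n\chi(x_n)\bar q_n$ and sum by parts. The principal terms are
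$$\sum h_nc_n|q_n|^2+\lambda h\sum|\nabla q_n|^2.$$
Their sum has modulus $\gtrsim E^2$, where $E^2=h\sum(\sigma_*^2|q_n|^2+g^4|\nabla q_n|^2)$.

The remaining summands, divided by $h$, are bounded by constant multiples of
$$\sigma_*\omega_*Y|q_n|,\qquad g^2\omega_*|\nabla q_n|,\qquad \frac{|\lambda||P'_{n-1}||\nabla q_n|}{Ld},\qquad \frac{|z_n||q_{n-1}|}{Ld}.$$
Use $|P'_{n-1}|\lesssim Z\omega_*/\sigma_*$, $|z_n|\lesssim g^2\omega_*(1+Z)$ and $g^2\le\sigma_*d$. By Cauchy–Schwarz, these terms contribute $O\big((Ld)^{1/2}\omega_*(Y+Z/L)E\big)$. This proves (9).

*Step 4: pointwise bounds.* If $d\le3h$, a single term of (9), together with Step 1, gives $|J_nP|\lesssim\omega_*Y_1$ at $x_n=x_*$.

If $d>3h$, then $g^2\asymp\sigma_*d$ and $|\lambda|\asymp g^4$. Summing increments of $P'$ and using (9) gives $\sigma_*|P'_n|\lesssim\omega_*Y_1$ on an interval of length $\asymp d$ containing $x_*$. By (8), the oscillation of $z$ there is $O(g^2\omega_*Y_1)$. By (9), so is its root mean square. Hence $g^2|DP_n|\lesssim\omega_*Y_1$ at $x_*$.

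In all cases $Z\lesssim Y_1=L^{3/2}+2L^{-1/2}Z$. Fix $L$ large enough to absorb the last term, and then fix $c_0$. ∎

The case $u=0$, $\lambda=0$, $d\nu=\zeta\,dx$ is the classical stability of the $L^2$ projection:
$$\|P\|_\infty\lesssim h^{-1}\max_n\Big|\int\zeta P\phi_n\Big|\qquad(P\in X). \tag{10}$$

### 3.3 Residual Decay Controls the Breakpoints

Put $\xi=\|\Phi\|_\infty/\varepsilon$. Since $|\Phi'|\le\varepsilon$, we have $\xi\le1$. From now on
$$u=(1+x^2)^{1/2}|\Phi|,\qquad \sigma[g]=(u^2+g^2)^{1/2},\qquad \omega[g]=\min\{\xi,\ g^2/\sigma[g]+h\}.$$
The function $u$ is $3\varepsilon$-Lipschitz and vanishes outside $(0,1)$. For small $\varepsilon$, the weight $\omega[g]$ is admissible in Lemma 1 at level $g$.

Set $g_t=(1+t)^{-1/4}+h$, $\sigma_t=\sigma[g_t]$ and $\omega_t=\omega[g_t]$. Write $\|\cdot\|_t$ and $\|\cdot\|_t^*$ for the corresponding norms, and define
$$\gamma(t)=\|R(t)\|_t,\qquad \eta(t)=\varepsilon+\sup_{s\le t}(1+s)\gamma(s)+\int_0^t\gamma.$$
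The function $\eta$ is continuous and nondecreasing.

We have $\eta(0)\lesssim\varepsilon$. Indeed, $S/A$ is within $O(\varepsilon\xi)$ of an affine function. Affine regression on these nodes is bounded in the maximum norm, so $|r_n(0)|\lesssim\varepsilon\xi$. Finally, $\omega_0\asymp\xi$.

The definition of the norm gives $(g_t^2+h\sigma_t)|DR|\lesssim\gamma\omega_t$ at the nodes. Since also $\omega_t\le2\sigma_t$,
$$|R|\lesssim\gamma\xi,\qquad |R'|\lesssim\gamma,\qquad \sigma_t(x_n)|DR_n|\lesssim\gamma. \tag{11}$$

**Lemma 2.** *If $\eta=\eta(t)$ is below a small constant, then at time $t$:*

*(a) $|v_i|\lesssim\eta\xi$ and $|w_i-1|+|\beta_i-\beta_i(0)|\lesssim\eta^2\xi$.*

*(b) For each interval $I$ within a cell, both $\rho_t(I)$ and $\nu_t(I)$ equal $\int_I\zeta+O(\eta h)$.*

*(c) Some $V\in X$ satisfies $|V'|\lesssim\eta$, $|v_i-V(\beta_i)|\lesssim\eta h$ and $|V-\Phi|\lesssim\eta\sigma_t$.*

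By (b) and integration by parts, replacing either measure by $\zeta\,dx$ when integrating a function $\varphi$ over a cell costs $O(\eta h(\sup|\varphi|+\operatorname{Var}\varphi))$. We use this freely.

*Proof.* Put $d_{ij}=|\beta_i(0)-\beta_j(0)|+h$. Let $E_{ij}$ be the change since time $0$ in $(\beta_i,v_i,w_i)-(\beta_j,v_j,w_j)$. By continuity it suffices to assume
$$|w_i-1|\le\tfrac12,\quad |\beta_i-\beta_i(0)|\le1,\quad |v_i|\le2\sigma_t(\beta_i),\quad |E_{ij}|\le d_{ij}$$
up to the current time, and to improve each bound strictly.

Part (a) follows by integrating (3) with (11). For pairs of units we first show
$$|v_j|\,|R'(\beta_i)-R'(\beta_j)|\lesssim\gamma d_{ij}.$$
If $\sigma_t(\beta_j)\le4d_{ij}$, this follows from $|R'|\lesssim\gamma$. Otherwise $\sigma_t\ge\sigma_t(\beta_j)/2$ between the two breakpoints. That closed interval contains $O(d_{ij}/h)$ nodes, and $R'$ jumps by $O(h\gamma/\sigma_t(\beta_j))$ at each, so the bound holds again. Now (3) gives $|\dot E_{ij}|\lesssim\gamma d_{ij}$, and therefore
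$$|E_{ij}|\lesssim\eta d_{ij}. \tag{12}$$

By (12), the units currently in $I$ started in an interval of length at most $|I|+O(\eta h)$. For a converse, take the largest initial position among units now at or left of $\inf I$. Take also the smallest among units now at or right of $\sup I$. Both exist because of the massless units. Every unit that started strictly between these positions is now in $I$. By (12), the second position exceeds the first by at least $|I|-O(\eta h)$, unless $|I|=O(\eta h)$, in which case there is nothing to prove.

By (a), both comparison intervals can be taken to start within $O(\eta)$ of $\inf I$. Since $\zeta$ is Lipschitz and $\Delta\le\eta$, this proves (b).

By (b), each node has a unit within distance $h$. Let $V(x_n)$ be the output weight of such a unit, using the massless units at the ends. The first two claims in (c) follow from (12).

For the last claim, fix $x\in[0,1]$ and write $\sigma=\sigma_t(x)$. Choose a tent $Q\in X$ of height one whose support contains $x$ and whose two sides have length $\asymp\sigma$. By (11) and $\gamma\le\eta g_t^4$,
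$$|B(R,Q)|\lesssim\gamma/\sigma^2\le\eta\sigma^2.$$
By (4), (a) and (b),
$$B(R,Q)=(\Phi-V)(x)\int\zeta Q+O\big(\eta\sigma(\sigma+|V(x)|)\big).$$
As $|\Phi(x)|\le\sigma$, we get $|V-\Phi|(x)\lesssim\eta\sigma$. In particular $|v_i|\le(1+O(\eta))\sigma_t(\beta_i)$, which completes the continuity argument. ∎

### 3.4 Breakpoints Control Residual Decay

Throughout this subsection, fix $\Lambda>1$ and times $t_0\le s$ with $1+s\le\Lambda(1+t_0)$. Put $\eta_0=\eta(t_0)$ and $\eta=\eta(s)$, and assume that $\Lambda\eta$ is below a small constant. Put $t'=t_0/2$, and freeze the form
$$\bar a(P,Q)=\int PQ\,d\nu_s+\int\zeta u^2P'Q'.$$
For $t'\le t\le s$ we have
$$1+s\le2\Lambda(1+t),\qquad \sigma_t\lesssim\Lambda^{1/4}\sigma_s,\qquad \omega_t\lesssim\Lambda^{1/2}\omega_s. \tag{13}$$

**Lemma 3.** *We can write $B(R(t'),\cdot)=\bar a(\Psi,\cdot)+F$, with $\Psi\in X$ and*
$$\|F\|_s^*\lesssim\eta_0,\qquad \|B(\Psi,\cdot)\|_s^*\lesssim(1+s)\eta_0.$$

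*Proof.* Abbreviate $g=g_s$, $\sigma=\sigma_s$, $\omega=\omega_s$. If $g\ge\xi$, then $\sigma\asymp g$ and $\omega\asymp\xi$. By (4) and Lemma 2, $|B(R(t'),\phi_n)|\lesssim\eta_0\xi h$, so $\Psi=0$ works.

Suppose $g<\xi$, so that $\omega\asymp g^2/\sigma+h$. Let $V$ be given by Lemma 2 at time $t'$, and put $W=\Phi-V$. Then $|W'|\lesssim\eta_0$, $|W|\lesssim\eta_0\Lambda^{1/4}\sigma$ and $|V|\lesssim\sigma$. By (4) and Lemma 2 at times $t'$ and $s$,
$$B(R(t'),\phi_n)=\int\zeta W\phi_n+O(\eta_0h\sigma_n)=\int W\phi_n\,d\nu_s+O(\eta_0h\sigma_n). \tag{14}$$
The second equality uses $\eta\Lambda^{1/4}\le1$.

Define $P\in X$ by
$$\int PQ\,d\nu_s+\int\zeta\sigma^2P'Q'=B(R(t'),Q)\qquad(Q\in X). \tag{15}$$
Apply Lemma 1 to $P-W$, with $\lambda=0$ and with $\sigma$ in the roles of both $u$ and the weight. By (14) and the bound on $W'$, the source has norm $O(\eta_0)$. Hence $|P-W|\lesssim\eta_0\sigma$ and $|P'|\lesssim\eta_0$.

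Let $c_n$ now be the mean of $\zeta\sigma^2$ on cell $n$. Testing (15) with $\phi_n$ gives $|c_nP'_n-c_{n-1}P'_{n-1}|\lesssim\eta_0h\sigma_n$. Since $|c_n-c_{n-1}|\lesssim h\sigma_n$, we obtain $\sigma_n|DP_n|\lesssim\eta_0$ at interior nodes.

To treat the end nodes, put $\Psi=\Pi(\chi P)$. Here $\chi$ vanishes within distance $\kappa g$ of $\{0,1\}$, equals one beyond distance $2\kappa g$, and satisfies $|\chi^{(k)}|\lesssim g^{-k}$ for $k\le2$. Within distance $3\kappa g$ of the ends we have $\sigma\asymp\omega\asymp g$ and $|P|\lesssim\eta_0g$. Also, $\Psi$ vanishes on the end cells. The product rule therefore gives $\sigma_n|D\Psi_n|\lesssim\eta_0$ at all nodes, so
$$\|B(\Psi,\cdot)\|_s^*\lesssim\eta_0g^{-4}\le(1+s)\eta_0.$$

Finally,
$$F(Q)=\bar a(P-\Psi,Q)+g^2\int\zeta P'Q'.$$
The first term is supported in the end layers, where $|P-\Psi|+\sigma|(P-\Psi)'|\lesssim\eta_0\omega$. For the second term, use $g^2\lesssim\sigma\omega$. Both have dual norm $O(\eta_0)$. ∎

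**Lemma 4.** *Under the same assumptions,*
$$(1+s)\gamma(s)\lesssim\eta_0+\Lambda^3\eta^2\log(2+s).$$

*Proof.* Define $K$ and $F^\sharp$ by $B(KP,\cdot)=\bar a(P,\cdot)$ and $B(F^\sharp,\cdot)=F$. With $G_t=(a_t-\bar a)(R(t),\cdot)$, Duhamel's formula reads
$$R(s)=e^{-(s-t')K}R(t')-\int_{t'}^se^{-(s-t)K}G_t^\sharp\,dt. \tag{16}$$

For $0\le\tau\le s$, let $\mathcal C_\tau$ be the boundary of
$$\{|\lambda|<(1+\tau)^{-1}\}\cup\{|\lambda|<C_0,\ |\arg\lambda|>3\pi/4\}.$$
It encloses the spectrum of $-K$. For $0\le k\le2$,
$$e^{-\tau K}=\frac1{2\pi i}\oint_{\mathcal C_\tau}e^{\lambda\tau}(\lambda+K)^{-1}d\lambda,\qquad \oint_{\mathcal C_\tau}|e^{\lambda\tau}|\big((1+\tau)|\lambda|\big)^k|d\lambda|\lesssim\frac1{1+\tau}. \tag{17}$$

On this contour the level $g=|\lambda|^{1/4}+h$ is at least $g_s$. Each $|J_nP|$ increases with the level, and $\omega_s\le\omega[g]\le(g/g_s)^2\omega_s$. Lemma 1 therefore gives
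$$\|(\lambda+K)^{-1}F^\sharp\|_s\lesssim\big((1+s)|\lambda|\big)^{1/2}\|F\|_s^*. \tag{18}$$

For some sources there is no loss. Suppose
$$|F(Q)|\le h\sum_n\big((\sigma_s\omega_s)(x_n)|Q'_n|+(\min\omega_s)|Q(x_n)|\big). \tag{19}$$
The weight $\hat\omega=\min\{\xi,\ g_s^2/\sigma[g]+h\}+\min\omega_s$ is admissible at level $g$. It satisfies $\hat\omega\le2\omega_s$ and $\sigma_s\omega_s\le\sigma[g]\hat\omega$. So Lemma 1 gives
$$\|(\lambda+K)^{-1}F^\sharp\|_s\lesssim1. \tag{20}$$

*The first term of (16).* By Lemma 3, $R(t')=K\Psi+F^\sharp$. Since $K(\lambda+K)^{-1}=I-\lambda(\lambda+K)^{-1}$, we may replace $R(t')$ by $(F-\lambda B(\Psi,\cdot))^\sharp$ inside the contour integral. Here $\tau=s-t'\ge s/2$. By (17) and (18), the term has norm $O(\eta_0/(1+s))$.

*The integral in (16).* Put $\tau=s-t$ and $R=R(t)$, so that $|R|+\sigma_t|R'|\lesssim\eta\omega_t/(1+t)$. Using (5), split $G_t$ into three parts.

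The first part is $G^{(1)}(Q)=\int RQ\,d(\nu_t-\nu_s)$. During $[t,s]$, (3) and (11) give $|\dot w_i|+|\dot\beta_i|\lesssim\eta\sigma_t(\beta_i)/(1+t)$. Differentiate $w_i^2(RQ)(\beta_i)$ along the trajectories with $R$ held fixed, and sum using Lemma 2(b). With (13), this yields
$$\|G^{(1)}\|_s^*\lesssim\Lambda^3\eta^2\tau/(1+s)^2.$$

The second part is
$$G^{(2)}(Q)=\sum_im_iv_i^2\big[((1+\beta_i^2)R'-\beta_iR)Q'\big](\beta_i)-\int\zeta u^2R'Q'.$$
By Lemma 2, $v_i^2(1+\beta_i^2)=u^2+O(\eta\sigma_t^2)$ and $v_i^2\lesssim\eta\sigma_t$ at $\beta_i$. The product $R'Q'$ is constant on each open cell, and each node carries mass $O(\eta h)$. Hence
$$|G^{(2)}(Q)|\lesssim\frac{\eta^2}{1+t}\,h\sum_n(\sigma_t\omega_t)(x_n)|Q'_n|.$$

The third part is $G^{(3)}(Q)=\sum_im_iv_i^2[(R-\beta_iR')Q](\beta_i)$. Here $v_i^2/\sigma_t\lesssim u+\eta\sigma_t$. As a function of the value of $u$, the product $(u+\eta\sigma_t)\omega_t$ is nondecreasing, while $\omega_t$ is nonincreasing. Evaluating where $u$ is largest gives $(u+\eta\sigma_t)\omega_t\lesssim\eta\min\omega_t$. Hence
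$$|G^{(3)}(Q)|\lesssim\frac{\eta^2\min\omega_t}{1+t}\,h\sum_n|Q(x_n)|.$$

By (13), $G^{(2)}+G^{(3)}$ satisfies (19) up to a factor $O(\Lambda^3\eta^2/(1+s))$. Apply (20) to this sum and (18) to $G^{(1)}$. Since $\tau\le((1+\tau)(1+s))^{1/2}$, (17) gives
$$\|e^{-\tau K}G_t^\sharp\|_s\lesssim\frac{\Lambda^3\eta^2}{(1+s)(1+\tau)}.$$
Integrating in $\tau$ proves the lemma. ∎

### 3.5 Implicit Regularization

*Proof of Theorem 1.* Let $\Lambda=\exp\sqrt{\log N\log\log N}$ and $t_k=\Lambda^k-1$. Suppose $t_k<N^5$ and $t_k\le s\le t_{k+1}$. While $\Lambda\eta(s)$ is small, Lemma 4 gives
$$\eta(s)\le C_1\log N\,\big(\eta(t_k)+\Lambda^3\eta(s)^2\log N\big).$$
If $\Lambda^3\eta(t_k)\log^3N$ is below a small constant, continuity yields $\eta(t_{k+1})\le2C_1\eta(t_k)\log N$.

It takes $O(\log N/\log\Lambda)$ windows to reach time $N^5$, and $\eta(0)\lesssim\varepsilon$. So if $C$ is large, the smallness conditions hold inductively, and
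$$\eta(N^5)\le\varepsilon\exp\big(C_2\sqrt{\log N\log\log N}\big),$$
with $C_2$ independent of $C$.

As long as Lemma 2 applies, $a_t(R,R)\gtrsim\|R\|_2^2\gtrsim h^4B(R,R)$. Hence $B(R,R)^{1/2}\lesssim\varepsilon\xi e^{-ch^4t}$. Since $\omega_t\ge\xi h$, we get $\gamma(t)\lesssim\varepsilon h^{-3/2}e^{-ch^4t}$. Thus $\eta$ increases by only $O(\varepsilon)$ after time $N^5$. By continuity Lemma 2 applies at all times, and
$$\eta:=\eta(\infty)\lesssim\varepsilon\exp\big(C_2\sqrt{\log N\log\log N}\big). \tag{21}$$
The velocities in (3) are integrable, so the parameters converge. The limiting residual is zero.

To identify the limit, put $U=\int_0^\infty R(t)\,dt\in X$. By (11), $\|U\|_\infty\lesssim\eta\xi$. Integrating $\dot v_i=w_iR(\beta_i)$ and using Lemma 2(a) gives, in the limit,
$$v_iw_i=U(\beta_i)+O(\eta^2\xi).$$
Insert this into (4) with $R=0$. By Lemma 2(b), $\int\zeta(\Phi-U)\phi_n=O(\eta^2\xi h)$. So (10) gives $\|\Phi-U\|_\infty\lesssim\eta^2\xi$, and therefore
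$$v_iw_i=\Phi(\beta_i)+O(\eta^2\xi)=\Phi(\beta_i(0))+O(\eta^2\xi). \tag{22}$$
Since $\mu_i/m_i=Av_iw_i$, the last term of (2) is $O(A\eta^2\xi)$.

By (22) and Lemma 2(b), $(f-S)''$ assigns mass $O(A\eta^2\xi h)$ to every interval within a cell. As $f-S$ vanishes at both ends of each cell, the other two terms of (2) are also $O(A\eta^2\xi)$. Finally $A\xi\asymp\|S''\|_\infty/\varepsilon$, so (21) gives (2) for large $C$. ∎

### 3.6 Proofs of the Corollaries

*Proof of Corollary 1.* The number $\int S''\phi_n$ is a difference of adjacent secant slopes of the data. It is therefore $O(\|y\|_\infty/h)$, and it equals $\int f_*''\phi_n$ when the labels come from $f_*$. Applying (10) to $S''/\zeta$ and using $M\lesssim\|S''\|_\infty/h$ gives the last two rows.

For the first row, apply (10) to $S''/\zeta-\Pi(f_*''/\zeta)\in X$. This function is $O(h\|f_*'''\|_\infty)$, which gives the bound on $M$.

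For Gaussian weights, let $w=w_i(0)/\alpha$. The pair $(w,\beta)$ has density $|w|e^{-w^2(1+\beta^2)/2}/(2\pi)$. Thus
$$\mathbb E[w^2\mathbf 1_{\beta\in I}]=\int_I\zeta,\qquad \mathbb E[w^{2k}\mathbf 1_{\beta\in I}]\le2^kk!\,|I|.$$
Apply Bernstein's inequality and a union bound to the intervals with endpoints in $H^{-1}\mathbb Z\cap[0,1]$. Sandwiching a general interval between two of these gives $h\Delta\lesssim\sqrt{h\log H/H}+\log H/H$ with probability at least $1-1/H$. ∎

*Proof of Corollary 2.* Let $x_n$ maximize $|\Phi|$, and take $r=D\phi_n$. On an adjacent open quarter-cell, $|\Phi|\ge\|\Phi\|_\infty/2$. By Lemma 2(b) and (22), the limiting units there have total mass $\gtrsim h$ and satisfy $|v_i|\gtrsim\|\Phi\|_\infty$. By (5), $a_\infty(\phi_n,\phi_n)\gtrsim\|\Phi\|_\infty^2/h$, whereas $a_0(\phi_n,\phi_n)\lesssim h$. ∎

*Proof of Corollary 3.* We use the original parameters and time. In the compactness argument, constants may depend on the fixed data and initialization. Take any sequence of flows with $\Xi\to\infty$. It suffices to prove the conclusion along a subsequence.

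Let $e=\sum_n(y_n-f(x_n))(x_n,1)$. While the added units are active,
$$\dot v_j=(w_j,b_j)\cdot e,\qquad (\dot w_j,\dot b_j)=v_je.$$
The energy identity $\dot\ell=-|\dot\theta|^2$ bounds the total displacement on $[0,T]$ by $O_T(1)$. The second singular value thus stays above $\Xi-O_T(1)$, and the same identity gives $\int_0^T|e|^2=O_T(\Xi^{-2})$. So each $(w_j,b_j)$ moves by $O_T(1/\Xi)$, and the added units stay active.

The affine component of the residual therefore tends to zero in $L^2(0,T)$. Along a subsequence, the original parameters converge locally uniformly and their ReLU derivatives converge weak-$*$. The limit is a gradient flow of (1). Let $\theta_\infty$ be its endpoint.

By Lemma 2(b), the features $(w_ix+b_i)_+$ at $\theta_\infty$, together with the affine functions, span $\mathbb R^N$. Choose $T$ large and then $\Xi$ large. At time $T$, the loss and the distance of the original parameters from $\theta_\infty$ are as small as we wish. In a ball of fixed radius around this state, the output weights alone give $|\dot\theta|^2\ge c'\ell$, with $c'$ independent of $T$ and $\Xi$.

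As in the usual lazy training argument [6], the remaining path length is then $O(\ell(T)^{1/2})$. The flow stays in the ball and converges to zero loss. Its limiting original parameters tend to $\theta_\infty$ along the subsequence, and interpolation determines the affine part.

The bounds on values and delta-slopes now follow by continuity. So does the bound on slopes, up to the contribution of units that share a breakpoint at $\theta_\infty$. By Lemma 2, such units have $\sum|\mu_i|\lesssim A\eta^2\xi h$, which is within the permitted error. ∎

### 3.7 Sharpness

*Proof of Theorem 2.* (a) Let $T$ be the tridiagonal matrix with entries $(1,4,1)$. The natural spline equations give $h^2S''=6(y-6T^{-1}y)$ at the interior nodes. As $N\to\infty$, the value $k$ nodes from the center tends to
$$6\cdot\mathbf 1_{k=0}-6\sqrt3\,(\sqrt3-2)^{|k|}.$$
These limits are all nonzero. Hence $M\asymp h^{-3}$ and $\|\Phi\|_\infty\asymp\delta h$. Moreover, $|\Phi(x_n)|\asymp\delta h$ within any fixed number of cells of the center, and $|\Phi'|\asymp\delta$ on the central cells.

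Initially $B(R,R)\le\delta^2h^7$. As long as every $w_i$ and $\beta_i$ has moved by at most $\delta h$, we have $a_t(R,R)\gtrsim\|R\|_2^2$, and so
$$-\tfrac d{dt}B(R,R)^{1/2}\gtrsim h^2\|R\|_2.$$
Consequently
$$\int\|R\|_2\,dt\lesssim\delta h^{3/2},\qquad \int\big(\|R\|_\infty+h\|R'\|_\infty\big)\,dt\lesssim\delta h. \tag{23}$$
By (3), $|v_i|\lesssim\delta h$, and $w_i,\beta_i$ move by $O(\delta^2h)$. For small $\delta$ these bounds therefore hold for all time, and the flow converges to an interpolant.

Put $U_t=\int_0^tR$. Then $v_i(t)=U_t(\beta_i(0))+O(\delta^3h)$. Interval masses differ from lengths by $O(\delta^2h)$. The argument for (22) now gives
$$\|U_\infty-\Phi\|_\infty\lesssim\delta^3h,\qquad v_iw_i=\Phi(\beta_i)+O(\delta^3h)\quad\text{in the limit}.$$

Define $j_n=\int_0^\infty U_t(x_n)\,hDR_n\,dt$. Let $\chi$ be the tent of height one and radius $Lh$ at the center. Summation by parts, $R=\dot U_t$ and (23) give
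$$\sum_n\chi(x_n)j_n=-\int_0^\infty\!\!\int\big(\Pi(\chi U_t)\big)'R'\,dx\,dt=-\frac12\int\chi\,(U_\infty')^2+O(\delta^2h/L).$$
Fix $L$ to be a large absolute constant. The right side is then at most $-c\delta^2h$. So some node $x_n$ within $L$ cells of the center has $-j_n\gtrsim\delta^2h$.

Let $I=[x_n-\delta^{3/2}h,\ x_n+\delta^{3/2}h]$, and take $N$ so large that $h\le\delta$. A unit that crosses an endpoint of $I$ never leaves its cell. By (3) and (23), its total displacement is $d_\pm+O(\delta^3h)$, according to its side of $x_n$, where
$$d_\pm=(1+x_n^2)\int_0^\infty U_t(x_n)R'(x_n\pm)\,dt.$$
The final mass in $I$ is therefore $|I|-(1+x_n^2)j_n+O(\delta^3h)$.

On $I$, both $\Phi$ and the limiting $v_iw_i$ equal $\Phi(x_n)+O(\delta^{5/2}h)$. Hence
$$A^{-1}(f-S)''(I)=-\Phi(x_n)(1+x_n^2)j_n+O(\delta^4h^2).$$
This has magnitude $\gtrsim\delta^3h^2\asymp\delta^2h\|\Phi\|_\infty$. Since $|(f-S)''(I)|\le2\|f'-S'\|_\infty$, part (a) follows.

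(b) The slope $f'$ takes at most $H+1$ values, while the continuous function $S'$ covers an interval of length $\gtrsim1$. So $\|f'-S'\|_\infty\gtrsim1/H$. By (10), $\|S''\|_\infty\lesssim1$. ∎
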